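\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}

\title{On residual error bounds for the steady Navier-Stokes equations with large data:
smoothed analysis and Reynolds number scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence theory of He and Rebholz for AAg, a blend of Anderson acceleration and nonlinear GMRES, bounds velocity differences by Navier-Stokes residuals under the small data condition $\kappa<1$. We prove substitutes for large $\kappa$, with homogeneous no-slip conditions in dimension $d=2,3$. Let $N$ be of order $\kappa\log\kappa$ if $d=2$ and $\kappa^{3/2}$ if $d=3$. For every force, the fields with residual at most $\rho$ obey the packing bounds of a set of dimension $3N$ at all scales above $\rho$. In 3D this order is attained by exact solutions in suitable domains. Our main result concerns a force perturbed uniformly at random in a ball of radius $\sigma\le1$ in the first $O(\kappa^{2d})$ Stokes modes. With probability at least $1-\eta$, the residual of every field bounds its distance to the solution set, with constant $(\eta\sigma)^{-1}(\kappa\log\frac{3}{\eta\sigma})^{CN}$. The bound is uniform over domains in a fixed cube and over exactly divergence-free Galerkin spaces. A Galerkin example with a unique solution shows that the power $\kappa^{d/2}$ in the exponent cannot be lowered in this class. On the same event we obtain convergence of AAg with fixed or adaptive depth, provided its coefficients are bounded, its predicted rates stay below a constant less than $0.99$, and the initial residual is below an explicit threshold.
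\end{abstract}

\section{Introduction}

Solvers for the steady Navier-Stokes equations (NSE) are steered and stopped by residuals. This is especially true of Anderson acceleration \cite{And,PRX,PR} and nonlinear GMRES (NGMRES) \cite{HR1,HRX}, which choose each iterate by minimizing a combination of residuals. Their analysis needs an estimate that turns a small residual into a small error. The purpose of this paper is to prove such an estimate for large data and to determine how its constant grows.

Our starting point is the study of the blended method AAg by He and Rebholz \cite{HR}. Let $g$ be the NSE residual, $\nu$ the viscosity, and $\kappa=M\nu^{-2}\|f\|_{-1}$ the usual measure of the data. Their theory rests on the bound \cite[Lemma 3.1]{HR}
\begin{equation}\label{HRlemma}
\|\nabla(\hat u-\hat v)\|_{L^2}\le\frac{\nu^{-1}}{1-\kappa}\big(\|g(\hat u)\|_{V'}+\|g(\hat v)\|_{V'}\big),\qquad\kappa<1 .
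\end{equation}
Their computations have $\kappa\gg1$, and they leave open the extension of \eqref{HRlemma} to that range. The later NGMRES theory in \cite{HRX} allows noncontractive iterations, but for depth $m\ge1$ its higher order terms then involve all earlier iterates, with constants that can grow exponentially in the iteration count.

Two changes to \eqref{HRlemma} are unavoidable. Solutions need not be unique \cite{Yud}; a recent computation found 8952 of them for one periodic 2D flow \cite{Gol}. The error must therefore be measured from the solution set. Also, the constant blows up near forces that have a singular solution (Remark \ref{rem:need}), so some forces must be excluded. The classical results in this direction are qualitative. Foias and Temam \cite{FT} showed that a generic force has finitely many solutions, all nonsingular. Near such a solution the residual controls the error \cite{BRR}, with a constant that involves the unknown norm of the inverse linearization.

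We exclude forces by a small random perturbation, as in smoothed analysis \cite{ST}. Write $N$ for a number of order $\kappa\log\kappa$ in 2D and $\kappa^{3/2}$ in 3D. The latter is the Kolmogorov count of degrees of freedom, cf.\ \cite{CFMT}. All results are for homogeneous Dirichlet conditions.

First, we extend \eqref{HRlemma} from two fields to weighted families of fields, using the expansion that also gives the AAg remainder. This yields a packing bound of dimension $3N$ for the approximate solutions of any force (Theorem \ref{thm:pack}). Second, we prove a global linear error bound for randomly perturbed forces (Theorem \ref{thm:main}). If the number of perturbed modes is a sufficiently large power of $\kappa$, and the size of the perturbation and the failure probability are negative powers of $\kappa$, its constant $\Lambda$ satisfies
\[
\log\Lambda=O(\kappa\log^2\kappa)\quad(d=2),\qquad\qquad\log\Lambda=O(\kappa^{3/2}\log\kappa)\quad(d=3).
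\]
Third, for these forces we obtain the single step AAg estimate of \cite{HR} on windows of small diameter, and convergence from small initial residuals with the adaptive depth rule of \cite{HR} (Theorem \ref{thm:aag}). Here the coefficients and the predicted rates are assumed to be suitably bounded. Fourth, we show that the power $\kappa^{d/2}$ is needed. For the packing bound this is proved for the NSE themselves, on domains depending on $\kappa$ (Theorem \ref{thm:many}). For the error bound it is proved for certain Galerkin spaces (Theorem \ref{thm:false}).

Several tools are borrowed. Quantitative Sard theory is due to Yomdin \cite{Yom}, and was extended to polynomial maps from a Hilbert space to $\R^m$ in \cite{LRT}. Smoothed condition numbers of algebraic problems are estimated by volumes of tubes in \cite{BCL}, and Taylor truncation is combined with Milnor's bound in \cite{BPPSS}. The cost of these methods is exponential in the dimension. The standard reduction of the NSE to low Stokes modes, based on Lemma \ref{lem:dof}(b) below, has dimension $\kappa^{2d}$. Our packing bound replaces it by $\kappa^{CN}$ local reductions of dimension $N$. The proof of that bound was suggested by Eldan's relation between entropy and covariance \cite{Eld}.

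Section \ref{sec:prelim} fixes notation. Section \ref{sec:analysis} proves the upper bounds and applies them to AAg. Section \ref{sec:ex} gives the examples, and Section \ref{sec:con} concludes. Three auxiliary lemmas are proved in the Appendix.

\section{Notation and Preliminaries}\label{sec:prelim}

Let $\Omega\subset(0,1)^d$ be open, with $d=2$ or $3$; any bounded domain can be scaled to fit. Let $V$ be a nonzero closed subspace of the divergence-free fields in $H^1_0(\Omega)^d$. Taking all such fields gives the NSE. A finite dimensional $V$ gives an exactly divergence-free Galerkin method, such as Scott-Vogelius. We write $\langle v,w\rangle=(\nabla v,\nabla w)_{L^2}$, and use $\|\cdot\|$ for the associated norm and for operator norms. The constants $C,c>0$ depend only on $d$.

The form $b(u,v,w)=(u\cdot\nabla v,w)_{L^2}$ satisfies $b(u,v,v)=0$ and $|b(u,v,w)|\le M\|u\|\|v\|\|w\|$. We fix a constant $M$ that is valid for the whole cube.

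\subsection{NSE preliminaries}

The steady problem is to find $u\in V$ with $\nu\langle u,v\rangle+b(u,u,v)=(f,v)$ for all $v\in V$. We measure velocities in units of $\nu/M$ and forces in units of $\nu^2/M$, and identify $V'$ with $V$. With $\langle B(u,v),w\rangle=b(u,v,w)/M$, the residual becomes
\[
g(u)=G(u)-f,\qquad G(u)=u+B(u,u),
\]
where
\[
\|B(u,v)\|\le\|u\|\|v\|,\qquad\langle B(u,v),v\rangle=0 .
\]
In these units $\|f\|$ is at most the parameter $\kappa$ of \eqref{HRlemma}. From now on $\kappa\ge2$ is a given number, and each statement says how it bounds the force.

Testing with $u$ gives
\begin{equation}\label{apriori}
\|u\|\le\|f\|+\|g(u)\| .
\end{equation}
The map $B$ is compact, since $\|B(u,v)\|\le C\|u\|_{L^4}\|v\|_{L^4}$. Hence $G$ is proper and has Leray-Schauder degree one, and the solution set $S(f)$ is not empty. The linearization
\[
L_u=I+K_u,\qquad K_u=B(u,\cdot)+B(\cdot,u),
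\]
is a compact perturbation of the identity, and $\|L_u-L_v\|\le2\|u-v\|$. We put $s(L)=\inf_{\|v\|=1}\|Lv\|$, so $L_u$ is invertible exactly when $s(L_u)>0$.

Let $E_n$ be the span of the first $n$ Stokes eigenfunctions in $V$, with $E_n=V$ if $\dim V\le n$. The following lemma is proved in the Appendix. Part (a) is an estimate of the type due to Lieb \cite{Lieb}.

\begin{lemma}\label{lem:dof}
There are integers $N\ge2$ and $n_0\ge1$, depending only on $\kappa$ and $d$, with
\[
N\le C\kappa\log\kappa\quad(d=2),\qquad N\le C\kappa^{3/2}\quad(d=3),\qquad n_0\le C\kappa^{2d},
\]
such that the following hold whenever $\|u\|\le2\kappa$.
\begin{enumerate}
\item[(a)] The $N$ largest singular values of $B(\cdot,u)$ have sum at most $N/8$. In particular, all the others are at most $1/8$.
\item[(b)] If $n\ge n_0$ and $v\perp E_n$, then $\|B(v,u)\|\le\|v\|/8$.
\end{enumerate}
\end{lemma}

\subsection{Picard and nonlinear residual preliminaries}

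The Picard iterate $q(u)$ solves $q(u)+B(u,q(u))=f$. With $w=q(u)-u$ we have $w+B(u,w)=-g(u)$ and $g(q(u))=B(w,q(u))$. This gives the bounds of \cite{HR1}, which hold for any data:
\begin{equation}\label{picard}
\|q(u)\|\le\|f\|,\qquad\|q(u)-u\|\le\|g(u)\|,\qquad\|g(q(u))\|\le\|f\|\,\|g(u)\| .
\end{equation}

Let $\sum_j\alpha_j=1$, $\bar u=\sum_j\alpha_ju_j$ and $e_j=u_j-\bar u$. Since $g$ is quadratic,
\begin{equation}\label{expand}
g(u_j)=g(\bar u)+L_{\bar u}e_j+B(e_j,e_j).
\end{equation}
Averaging gives the AAg residual expansion of \cite{HR}, in the symmetric form
\begin{equation}\label{aagid}
g(\bar u)=\sum_j\alpha_jg(u_j)-\frac12\sum_{i,j}\alpha_i\alpha_jB(u_i-u_j,u_i-u_j).
\end{equation}

The quantity we wish to bound is the global condition number
\[
\Lambda(f)=\sup_{u\notin S(f)}\frac{\dist(u,S(f))}{\|g(u)\|}.
\]

\begin{remark}\label{rem:need}
If some force has two solutions $u_1\ne u_2$, then $\Lambda$ is unbounded on a bounded set of forces. Indeed, $L_{\bar u}(u_1-u_2)=0$ at the midpoint $\bar u$. For $t\ne1$ near $1$, the operator $L_{t\bar u}=I+tK_{\bar u}$ is invertible. So $t\bar u$ is an isolated solution for the force $G(t\bar u)$, and $\Lambda(G(t\bar u))\ge\|L_{t\bar u}^{-1}\|\to\infty$ as $t\to1$.
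\end{remark}

\section{Residual analysis for large data}\label{sec:analysis}

\subsection{An estimate for families of approximate solutions}

We begin with two fields, to show the idea. If $\bar u$ is their midpoint, then $g(u_1)-g(u_2)=L_{\bar u}(u_1-u_2)$. Testing with $u_1-u_2$ gives
\[
(1-\|\bar u\|)\,\|u_1-u_2\|\le\|g(u_1)\|+\|g(u_2)\| .
\]
This is \eqref{HRlemma} with $\|\bar u\|$ in place of $\kappa$. It is useless for large data because $B(\cdot,\bar u)$ can be large in the direction $u_1-u_2$. By Lemma \ref{lem:dof}, however, it cannot be large in many directions at once.

\begin{lemma}\label{lem:ens}
Let $\|f\|+\rho\le2\kappa$, and let finitely many $u_j\in V$ satisfy $\|g(u_j)\|\le\rho$. For weights $\alpha_j\ge0$ with sum one, the covariance $\Sigma=\sum_j\alpha_j\,e_j\otimes e_j$ satisfies
\[
\tr\Sigma\le\tfrac13N\|\Sigma\|+\tfrac43\rho^2 .
\]
\end{lemma}

\begin{proof}
Test \eqref{expand} with $\alpha_je_j$ and sum. The term $g(\bar u)$ drops out because $\sum\alpha_je_j=0$. The terms $B(\bar u,e_j)$ and $B(e_j,e_j)$ drop out by skew-symmetry. What remains is the Reynolds-Orr energy balance for the family:
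\[
\tr\Sigma=-\tr\big(B(\cdot,\bar u)\Sigma\big)+\sum_j\alpha_j\langle g(u_j),e_j\rangle .
\]
By \eqref{apriori}, $\|\bar u\|\le2\kappa$. Von Neumann's trace inequality and Lemma \ref{lem:dof}(a) bound the first term on the right by $\frac N8\|\Sigma\|+\frac18\tr\Sigma$. The second is at most $\rho(\tr\Sigma)^{1/2}\le\frac12\tr\Sigma+\frac12\rho^2$. Rearranging finishes the proof.
\end{proof}

The lemma holds for all weights, and a good choice of weights turns it into a packing bound.

\begin{theorem}\label{thm:pack}
Let $0<\rho\le r$ and $\|f\|+\rho\le2\kappa$. Suppose $u_1,\dots,u_\ell$ lie in a ball of radius $r$, have residuals $\|g(u_j)\|\le\rho$, and are at mutual distances at least $3\rho$. Then
\[
\ell\le(2r/\rho)^{3N}.
\]
\end{theorem}

\begin{remark}
Nothing is assumed about uniqueness or nonsingularity. The radius $r$ is also unrestricted, so the bound applies at distances where linearizing $G$ is not accurate.
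\end{remark}

\begin{proof}
For $t>0$ let
\[
F_t(z)=\sum_j\exp(-t\|u_j-z\|^2),\qquad\Phi(t)=\max_{z\in V}F_t(z).
\]
The maximum is attained in the convex hull of the $u_j$. At a maximizer $z$, choose the weights $\alpha_j=\exp(-t\|u_j-z\|^2)/\Phi(t)$. The gradient of $F_t$ vanishes, so $z=\bar u$. The Hessian equals $\Phi(t)(4t^2\Sigma-2tI)$ and is nonpositive, so $\|\Sigma\|\le1/(2t)$. For $t\le T:=N/(2\rho^2)$, Lemma \ref{lem:ens} now gives
\begin{equation}\label{var}
t\,\tr\Sigma\le\tfrac16N+\tfrac23N\le N .
\end{equation}
By Jensen's inequality,
\begin{equation}\label{double}
\Phi(2t)\ge F_{2t}(z)=\Phi(t)\sum_j\alpha_j\exp(-t\|e_j\|^2)\ge e^{-N}\Phi(t),\qquad t\le T .
\end{equation}

At $t=T$, the separation and \eqref{var} give
\[
9\rho^2(1-\max_j\alpha_j)\le\sum_{i,j}\alpha_i\alpha_j\|u_i-u_j\|^2=2\tr\Sigma\le4\rho^2 .
\]
Thus some $\alpha_j$ exceeds $1/2$, and so $\Phi(T)\le2$. Next let $J=\lceil2\log_2(r/\rho)\rceil$ and $t_0=2^{-J}T$, so that $t_0r^2\le N/2$. Evaluating $F_{t_0}$ at the center of the ball gives $\Phi(t_0)\ge\ell e^{-N/2}$. Applying \eqref{double} $J$ times, we obtain
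\[
\ell\le2e^{N(J+1/2)}\le2e^{3N/2}(r/\rho)^{3N}\le(2r/\rho)^{3N},
\]
where the last step uses $N\ge2$.
\end{proof}

\subsection{The error bound for perturbed forces}

Call $f$ \emph{$\delta$-regular} if $s(L_u)>\delta$ for every $u$ with $\|G(u)-f\|\le\delta$. This property gives both an error bound and a local form of \eqref{HRlemma}.

\begin{lemma}\label{lem:reg}
Let $f$ be $\delta$-regular, with $0<\delta\le1$ and $\|f\|\le2\kappa$.
\begin{enumerate}
\item[(a)] If $\|g(u)\|\le\delta$, then $\dist(u,S(f))\le\|g(u)\|/\delta$. Moreover, $\Lambda(f)\le5\kappa/\delta$.
\item[(b)] If $\|\hat u-\hat v\|\le\delta/2$, then $\|\hat u-\hat v\|\le\frac2\delta\big(\|g(\hat u)\|+\|g(\hat v)\|\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Solve $v'(t)=-L_{v(t)}^{-1}g(u)$ with $v(0)=u$. Then $g(v(t))=(1-t)g(u)$. So for $t\le1$ the path stays in the closed set $\{\|g\|\le\delta\}$ and has speed at most $\|g(u)\|/\delta$. It therefore exists up to $t=1$, and $v(1)\in S(f)$. If instead $\|g(u)\|>\delta$, then \eqref{apriori} gives $\dist(u,S(f))\le4\kappa+\|g(u)\|\le5\kappa\|g(u)\|/\delta$.

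(b) The claim is trivial if $\|g(\hat u)\|>\delta$. Otherwise, with $e=\hat v-\hat u$,
\[
\|g(\hat v)-g(\hat u)\|=\|L_{\hat u}e+B(e,e)\|\ge\delta\|e\|-\|e\|^2\ge\tfrac\delta2\|e\|.\qedhere
\]
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $\|f_0\|\le\kappa$, $n\ge n_0$ and $0<\sigma\le1$. Let $f=f_0+\xi$, where $\xi$ is uniformly distributed in the ball of radius $\sigma$ of $E_n$. Then for $0<\delta\le1/3$,
\begin{equation}\label{tail}
\mathbb P(f\text{ is not $\delta$-regular})\le\frac{n^2\delta}{\sigma}\Big(\kappa\log\frac1\delta\Big)^{CN}.
\end{equation}
Consequently, for $0<\eta<1$, with probability at least $1-\eta$ the force $f$ is $\Lambda_*^{-1}$-regular and
\begin{equation}\label{errorbound}
\dist(u,S(f))\le\Lambda_*\|g(u)\|\quad\text{for all }u\in V,\qquad
\Lambda_*=\frac{n^2}{\eta\sigma}\Big(\kappa\log\frac{3n}{\eta\sigma}\Big)^{CN}.
\end{equation}
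\end{theorem}

\begin{remark}
One event serves for all $u\in V$, so \eqref{errorbound} applies to the output of any solver. The constant does not depend on the mesh or on the shape and regularity of $\Omega$.
\end{remark}

\begin{remark}
Up to logarithms, $1/\sigma$ and $1/\eta$ enter to the first power, whatever the size of $N$.
\end{remark}

The proof needs two lemmas. The first reduces the equation near an approximate solution to a polynomial system in at most $N$ unknowns, in which the noise is additive. Put
\[
R=2\kappa,\qquad\beta=\frac1{200R},\qquad\rho=\frac\beta{12},\qquad
D=\Big\lceil\log_2\frac{800R^2}\delta\Big\rceil,\qquad\epsilon=600R^2\delta .
\]

\begin{lemma}\label{lem:local}
Let $n\ge n_0$, $\delta\le\rho/2$, $\|f_1\|+\rho\le R$ and $\|G(u_0)-f_1\|\le\rho$. There is a subspace $W\subset E_n$ with $\dim W\le N$ and orthogonal projections $\Pi$ onto $W$ and $Q=I-\Pi$, for which the following holds. For each $\xi\in E_n$ with $\|\xi\|\le\rho/2$ there is a polynomial map $P:W\to W$ of degree at most $D$, depending on $\xi$ only through $Q\xi$, such that
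\begin{equation}\label{witness}
\|u-u_0\|\le3\rho,\qquad\|G(u)-f_1-\xi\|\le\delta,\qquad s(L_u)\le\delta
\end{equation}
imply $W\ne\{0\}$ and, with $a=\Pi(u-u_0)$,
\[
\|P(a)-\Pi\xi\|\le\epsilon,\qquad s(P'(a))\le\epsilon .
\]
\end{lemma}

\begin{proof}
By \eqref{apriori}, $\|u_0\|\le R$. Let $W$ be spanned by the right singular vectors of $B(\cdot,u_0)|_{E_n}$ with singular values above $1/8$. By Lemma \ref{lem:dof}, $\dim W\le N$ and $\|B(z,u_0)\|\le\|z\|/4$ for $z\in W^\perp$. Hence $T=(QL_{u_0}|_{W^\perp})^{-1}$ exists and has norm at most $4/3$. For $\|v-u_0\|\le1/4$ we also have
\begin{equation}\label{coercive}
\|L_v\|\le3R,\qquad\langle L_vz,z\rangle\ge\tfrac12\|z\|^2\quad(z\in W^\perp).
\end{equation}

For $a\in W$ and $z\in W^\perp$, the equation $Q(G(u_0+a+z)-f_1-\xi)=0$ is equivalent to
\begin{equation}\label{slave}
z=-TQ\big[G(u_0)-f_1-\xi+L_{u_0}a+B(a+z,a+z)\big].
\end{equation}
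Complexify $V$; the norm of $B$ is then at most $\sqrt2$. For $\|a\|<\beta$ and $\|z\|\le1/16$ we have $\|a+z\|\le1/15$. So the right side of \eqref{slave} has norm at most $\frac43(\frac32\rho+\frac3{200}+\frac{\sqrt2}{225})<\frac1{16}$, and its Lipschitz constant in $z$ is at most $\frac43\cdot\frac{2\sqrt2}{15}<\frac13$. The fixed point $z(a)$ is holomorphic in $a$, is real for real $a$, and depends on $\xi$ only through $Q\xi$.

The reduced map $F(a)=\Pi(G(u_0+a+z(a))-f_1)$ is holomorphic and bounded by $R$ on $\|a\|<\beta$. Let $P$ be its Taylor polynomial of degree $D$ at $0$. Cauchy's estimates on complex lines give $\|F-P\|\le R2^{-D}$ on $\|a\|\le\beta/2$, and then $\|F'-P'\|\le4R2^{-D}/\beta$ on $\|a\|\le\beta/4=3\rho$. Both errors are at most $\delta$.

Now assume \eqref{witness}. The contraction \eqref{slave} moves $Q(u-u_0)$ by at most $4\delta/3$. Hence $\hat u=u_0+a+z(a)$ satisfies $\|\hat u-u\|\le2\delta$, and
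\[
\|F(a)-\Pi\xi\|\le\delta+6R\delta,\qquad s(L_{\hat u})\le5\delta .
\]
Choose a unit vector $v$ with $\|L_{\hat u}v\|\le6\delta$, and put $h=\Pi v$ and $\hat v=h+z'(a)h$. Differentiating the definitions of $z$ and $F$ gives $QL_{\hat u}\hat v=0$ and $F'(a)h=L_{\hat u}\hat v$. Since $v-\hat v$ and $z'(a)h$ lie in $W^\perp$, \eqref{coercive} gives
\[
\|v-\hat v\|\le12\delta\le\tfrac12,\qquad\|z'(a)h\|\le6R\|h\| .
\]
Thus $\|h\|\ge1/(14R)$ and $\|F'(a)h\|\le6\delta+36R\delta\le40R\delta$. So $W\ne\{0\}$ and $s(F'(a))\le560R^2\delta$. Replacing $F$ by $P$ finishes the proof.
\end{proof}

The second lemma is a quantitative Sard estimate in the spirit of \cite{Yom}. We need its dependence on the dimension, so a proof is given in the Appendix.

\begin{lemma}\label{lem:sard}
Let $P:\R^p\to\R^p$ be a polynomial map of degree at most $D$, where $p,D\ge1$, and let $\epsilon>0$. Put
\[
A=\{y:\ |P(a)-y|\le\epsilon\text{ and }s(P'(a))\le\epsilon\text{ for some }|a|\le1\}.
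\]
For every ball $\mathcal B\subset\R^p$, with equatorial section $\mathcal B'$,
\[
\vol_p(A\cap\mathcal B)\le\epsilon\,(10pD)^{3p}\vol_{p-1}(\mathcal B').
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume $\delta\le\rho/2$, since otherwise the right side of \eqref{tail} exceeds one. Let $\mathcal B_t$ be the ball of radius $t$ about $0$ in $E_n$. Let $\mathcal A\subset E_n$ be the set of $\xi$ for which $f_0+\xi$ is not $\delta$-regular. This set is closed, since $B$ and $u\mapsto K_u$ send weakly convergent sequences to norm convergent ones.

We first bound the proportion of $\mathcal A$ in a small ball. Fix $t=\sigma\rho/(2n)$ and $y\in\mathcal B_{\sigma+t}$. The force $f_1=f_0+y$ satisfies $\|f_1\|+\rho\le R$. Choose a maximal $3\rho$-separated subset of
\[
Z=\{u:\ \|G(u)-f_1\|\le\rho\}.
\]
By \eqref{apriori} and Theorem \ref{thm:pack}, it has at most $(2R/\rho)^{3N}$ points.

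Suppose $\xi\in\mathcal B_t$ and $y+\xi\in\mathcal A$. Then some $u$ has $\|G(u)-f_1-\xi\|\le\delta$ and $s(L_u)\le\delta$. This $u$ lies in $Z$, so \eqref{witness} holds for one of the chosen points $u_0$. For each $u_0$, slice $\mathcal B_t$ by fixing $Q\xi$. Each slice is a ball in $W$ on which the polynomial of Lemma \ref{lem:local} is fixed. By Lemma \ref{lem:sard} and Fubini's theorem, the $\xi$ attached to $u_0$ have volume at most $\epsilon(10ND)^{3N}$ times the volume of the equatorial section of $\mathcal B_t$. The latter is at most $\frac n{2t}\vol\mathcal B_t$, because $\mathcal B_t$ contains the double cone over that section. Therefore
\begin{equation}\label{small}
\frac{\vol(\mathcal A\cap(y+\mathcal B_t))}{\vol\mathcal B_t}\le\frac{n\epsilon}{2t}\,(2R/\rho)^{3N}(10ND)^{3N}.
\end{equation}

Next we average over $y$. By Fubini's theorem,
\[
\vol(\mathcal A\cap\mathcal B_\sigma)\,\vol\mathcal B_t\le\int_{\mathcal B_{\sigma+t}}\vol(\mathcal A\cap(y+\mathcal B_t))\,dy .
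\]
So $\mathbb P(\xi\in\mathcal A)$ is at most $(1+t/\sigma)^n\le e$ times the right side of \eqref{small}. Since $N\le C\kappa^2$, $D\le C\kappa\log(1/\delta)$ and $\kappa\log(1/\delta)\ge2$, this proves \eqref{tail}.

Finally, put $X=\kappa\log\frac{3n}{\eta\sigma}\ge2$ and $\delta=\eta\sigma n^{-2}X^{-C_1N}$. Then $\kappa\log(1/\delta)\le CC_1X^4$. So the right side of \eqref{tail} is at most $\eta$ when $C_1=C_1(d)$ is large enough. Lemma \ref{lem:reg}(a) now gives \eqref{errorbound}, with $\Lambda_*\ge5\kappa/\delta$. Regularity is preserved when $\delta$ is decreased to $\Lambda_*^{-1}$.
\end{proof}

\subsection{AAg convergence for general $\kappa$}

At step $k$, AAg with depth $m_k\le k$ sets
\[
u_{k+1}=\sum_{j=k-m_k}^k\alpha_j\,q(u_j).
\]
The coefficients sum to one and minimize the norm of $y_{k+1}=\sum_j\alpha_j\,g(q(u_j))$. As in \cite{HR}, the gain and the predicted rate are
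\[
\theta_{k+1}=\frac{\|y_{k+1}\|}{\|g(q(u_k))\|},\qquad
\gamma_{k+1}=\frac{\|y_{k+1}\|}{\|g(u_k)\|}\le\theta_{k+1}\|f\| .
\]
The depth is $m_k=\min\{k,m\}$, where $m$ is fixed or adaptive. The adaptive rule of \cite{HR} raises $m$ by one whenever $\gamma_k$ is within $0.01$ of the observed ratio $\|g(u_k)\|/\|g(u_{k-1})\|$. The iteration stops if it reaches a solution.

\begin{theorem}\label{thm:aag}
Let $f$ be $\delta$-regular, with $0<\delta\le1$ and $\|f\|\le2\kappa$. Assume $\sum_j|\alpha_j|\le\bar\alpha$ at every step.
\begin{enumerate}
\item[(a)] If the Picard iterates used at step $k$ have diameter at most $\delta/2$, then
\[
\Big|\,\|g(u_{k+1})\|-\gamma_{k+1}\|g(u_k)\|\,\Big|\le\frac{32\bar\alpha^2\kappa^2}{\delta^2}\max_{k-m_k\le j\le k}\|g(u_j)\|^2 .
\]
\item[(b)] Assume that $\gamma_k\le\gamma<0.99$ for all $k$, and that
\[
\|g(u_0)\|\le\epsilon_0:=\frac{(1-\gamma)\delta^2}{64\bar\alpha^2\kappa^2}.
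\]
Then (a) applies at every step, and AAg with fixed or adaptive depth converges to a solution.
\end{enumerate}
\end{theorem}

\begin{remark}
In the setting of Theorem \ref{thm:main} one may take $\delta=\Lambda_*^{-1}$, with probability at least $1-\eta$. The remaining hypotheses involve only quantities computed by the iteration. No distance to an unknown solution appears.
\end{remark}

\begin{proof}
(a) Let $\mu$ be the largest $\|g(u_j)\|$ in the window. Lemma \ref{lem:reg}(b) and \eqref{picard} give $\|q(u_i)-q(u_j)\|\le8\kappa\mu/\delta$. Now apply \eqref{aagid} to the fields $q(u_j)$.

(b) By Lemma \ref{lem:reg}(a), some solution $u^*$ has $\|u_0-u^*\|\le\|g(u_0)\|/\delta$. We show by induction that
\begin{equation}\label{ind}
\|g(u_j)\|\le\epsilon_0,\qquad\|u_j-u^*\|\le2\|g(u_j)\|/\delta .
\end{equation}
If this holds for $j\le k$, then \eqref{picard} gives $\|q(u_j)-u^*\|\le3\epsilon_0/\delta$. So the window has diameter at most $\delta/2$, and $\|u_{k+1}-u^*\|\le3\bar\alpha\epsilon_0/\delta\le\delta/2$. Part (a) gives
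\begin{equation}\label{rec}
\|g(u_{k+1})\|\le\gamma\|g(u_k)\|+\frac{1-\gamma}2\max_{k-m_k\le j\le k}\|g(u_j)\|\le\epsilon_0,
\end{equation}
and Lemma \ref{lem:reg}(b) completes the induction.

If $k-m_k\to\infty$, taking upper limits in \eqref{rec} shows that $g(u_k)\to0$. This covers fixed depth, and also adaptive depth when the test fails infinitely often. Otherwise the observed ratio is eventually at most $\gamma+0.01<1$, and again $g(u_k)\to0$. By \eqref{ind}, $u_k\to u^*$.
\end{proof}

\section{Examples}\label{sec:ex}

We now give one construction for each of Theorems \ref{thm:pack} and \ref{thm:main}.

\subsection{Many well separated solutions}

In this subsection $V=V(\Omega)$ is the full space of divergence-free fields in $H_0^1(\Omega)^d$.

\begin{theorem}\label{thm:many}
For every sufficiently large $\kappa$ there are a connected open set $\Omega\subset(0,1)^d$ and a force with $\|f\|\le\kappa$, for which the NSE have at least $\exp(c\kappa^{d/2})$ solutions at mutual distances at least $c\kappa$.
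\end{theorem}

\begin{remark}
Theorem \ref{thm:pack} allows at most $e^{CN}$ such solutions. Its dimension is therefore of optimal order in 3D, and optimal up to a logarithm in 2D.
\end{remark}

A \emph{regular pair} consists of fields $u\ne v$ with $G(u)=G(v)$ and with $L_u,L_v$ invertible. Nonuniqueness is classical \cite{Yud}. We need it in the following stable form, which is proved in the Appendix.

\begin{lemma}\label{lem:pair}
For $d=2$ and $d=3$, some bounded smooth domain has a regular pair.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:many}]
Scale the domain of Lemma \ref{lem:pair} so that its closure lies in the open unit cube. Divide the cube into $k^d$ subcubes, place a copy scaled by $1/k$ in each, and call the union $\Omega_0$. The NSE scaling $u\mapsto ku(k\,\cdot)$ multiplies the norms of velocities and forces by $k^{2-d/2}$. Hence there is a force $f\in V(\Omega_0)$ with $\|f\|\le Ck^2$ and with $2^{k^d}$ nonsingular solutions, one for each binary word of length $k^d$.

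By Hoeffding's inequality and a greedy choice, there are $\exp(k^d/8)$ words that differ pairwise in at least $k^d/4$ places. Their solutions are at mutual distances at least $ck^2$.

To connect the domain, add the $\epsilon$-neighborhoods of finitely many segments joining the copies. The spaces $V(\Omega_\epsilon)$ decrease to $V(\Omega_0)$, because $\Omega_0$ is smooth. So their orthogonal projections $\Pi_\epsilon$ in $V((0,1)^d)$ converge strongly to $\Pi_0$. Let $B$ be the form of the cube. It is compact, so $\Pi_\epsilon B\to\Pi_0B$ in norm. The NSE on $\Omega_\epsilon$ read $u+\Pi_\epsilon B(u,u)=f$. At $\epsilon=0$ the linearization at each of our solutions is invertible on $V((0,1)^d)$, since its kernel lies in $V(\Omega_0)$. These solutions therefore persist for small $\epsilon$. Take $k=\lfloor c\sqrt\kappa\rfloor$.
\end{proof}

\subsection{Small residuals with large errors}

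The exponential size of $\Lambda_*$ does not come only from multiple solutions.

\begin{theorem}\label{thm:false}
For every sufficiently large $\kappa$ there are a finite dimensional space $V$ of smooth, compactly supported, divergence-free fields in the cube, and a force $f_0$ with $\|f_0\|\le\kappa$, with the following properties. Every force has exactly one Galerkin solution. For every $f$ with $\|f-f_0\|\le1$ there is $u\in V$ with
\[
\|g(u)\|\le\exp(-c\kappa^{d/2}),\qquad\dist(u,S(f))\ge1 .
\]
\end{theorem}

\begin{remark}
Here $\log\Lambda(f)\ge c\kappa^{d/2}$ for every perturbation allowed in Theorem \ref{thm:main}. Over the class of spaces covered by that theorem, the bounds on $\log\Lambda$ in the introduction are thus optimal up to logarithmic factors. The space $V$ is constructed for this purpose. We do not prove this lower bound for the undiscretized NSE.
\end{remark}

\begin{proof}
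We build an algebraic system from terms that rotate a coordinate plane at a rate set by another unknown, like the rotor gates of \cite{Tao}. We then realize it as a Galerkin system.

\emph{The algebraic system.} On the annulus $\mathcal O=\{w\in\R^2:\frac12\le|w|\le2\}$, consider the map $(r,\vartheta)\mapsto(1,2\vartheta)$ in polar coordinates. Every map sufficiently close to it in $C^1$ has three properties: it sends $\mathcal O$ into $\mathcal O$, it preserves the cone $|\dot r|\le|\dot\vartheta|$, and on this cone it multiplies $|\dot\vartheta|$ by at least $3/2$.

Hornik's theorem \cite[Theorem 3]{Hor} states that if $\varphi\in C^1(\R)$ is bounded and nonconstant, then the functions $\varphi(a\cdot w+\beta)$ span a subspace that is dense in $C^1$ on compact sets. So we can fix such a nearby map of the form
\[
T(w)=\sum_{l=1}^{l_0}\frac{c_l}{1+(a_l\cdot w+\beta_l)^2},\qquad a_l,c_l\in\R^2,\quad\beta_l\in\R .
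\]
Take unknowns $w_0\in\R^2$, $t_j\in\R$ and $z_{jl}\in\mathbb C$, for $1\le j\le J$ and $1\le l\le l_0$. Abbreviate $w_j=\sum_lc_l\re z_{jl}$ for $j\ge1$, and consider
\begin{equation}\label{cascade}
w_0=\phi_0,\qquad t_j=\phi_j,\qquad z_{jl}+i\,(a_l\cdot w_{j-1}+\beta_lt_j)\,z_{jl}=\phi_{jl}.
\end{equation}
This is a system $x+\hat B(x,x)=\phi$ in $\R^p$, with $J\le p\le CJ$. Its trilinear form is a sum of terms
\begin{equation}\label{rotor}
\tau\,x_{k_1}(y_{k_2}z_{k_3}-y_{k_3}z_{k_2}),\qquad k_1,k_2,k_3\text{ distinct},\quad|\tau|\le C,
\end{equation}
and each index occurs in at most $C$ terms. Solving in the order $j=0,1,\dots,J$ shows that every $\phi$ has exactly one solution.

Let $\phi^*$ be given by $\phi_0=(1,0)$ and $\phi_j=\phi_{jl}=1$, so $|\phi^*|\le C\sqrt J$. For this right side, $w_j=T(w_{j-1})$. If $|\phi-\phi^*|\le c$, then $w_0\in\mathcal O$ and $w_j=T_j(w_{j-1})$, where every $T_j$ still has the three properties.

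Now rotate $w_0$ about the origin, keeping all equations of \eqref{cascade} except the first. The angle of $w_J$ moves monotonically, at least $(3/2)^J$ times as fast. So a rotation by at most $\pi(2/3)^J$ changes that angle by $\pi$, and moves $w_J$ by at least $1$. This gives a vector with residual at most $2\pi(2/3)^J$, at distance at least $c$ from the solution.

\emph{Realization of one term.} Consider the arrays $(b(v_i,v_j,v_l))_{i,j,l\le3}$ of triples of smooth, compactly supported, divergence-free fields on $\R^d$. They form a linear space: one can multiply a triple by a scalar, and add translates with disjoint supports. This space is finite dimensional, hence closed.

Fix a scalar bump $\chi\ne0$ and a field $v_1$ equal to the first coordinate vector on the support of $\chi$. With $\nabla^\perp=(-\partial_2,\partial_1)$, extended by a zero component if $d=3$, put
\[
v_2=k^{-1}\nabla^\perp(\chi\sin kx_1),\qquad v_3=k^{-1}\nabla^\perp(\chi\cos kx_1).
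\]
As $k\to\infty$, $b(v_1,v_2,v_3)=-b(v_1,v_3,v_2)=\frac k2\int\chi^2+O(1)$. All other entries are $O(1)$, by skew-symmetry and because the first components of $v_2,v_3$ are $O(1/k)$. Dividing by $k$ and using closedness, we find a triple whose trilinear form is exactly $x_1(y_2z_3-y_3z_2)$.

Add four disjoint translates of this triple, with signs $(+,+,+)$, $(+,-,-)$, $(-,+,-)$ and $(-,-,+)$. This makes the three fields orthogonal and multiplies the form by $4$, a factor that we scale away.

\emph{Realization of the system.} The scaling $v\mapsto h^{1-d/2}v(\cdot/h)$ preserves the norm and multiplies $b$ by $h^{2-d/2}$. Take $h=cJ^{-1/d}$. For each term \eqref{rotor}, place a scaled triple in its own subcube, with its first field multiplied by $\tau$. For each index, add the pieces that belong to it. Add also one more field in a further subcube, so that all $p$ sums have the same norm $C$. The extra fields do not change the form, since $b(v,v,v)=0$.

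The normalized sums are an orthonormal basis of a space $V$ on which $B=\lambda\hat B$, with $\lambda=cJ^{1/2-2/d}$. The substitution $u=x/\lambda$, $f=\phi/\lambda$ turns \eqref{cascade} into $G(u)=f$. The force $f_0=\phi^*/\lambda$ has norm at most $CJ^{2/d}$, so we may take $J=\lfloor c\kappa^{d/2}\rfloor$. Since $\lambda\to0$, the admissible radius $c/\lambda$ and the distance $c/\lambda$ both exceed $1$ for large $\kappa$. The residual is at most $2\pi(2/3)^J/\lambda\le\exp(-c\kappa^{d/2})$.
\end{proof}

\section{Conclusions}\label{sec:con}

After a small random perturbation of enough modes of the force, the NSE residual controls the distance to the solution set with high probability, for data of any size. The logarithm of the constant is at most $\kappa^{d/2}$ up to logarithmic factors, when the perturbation parameters are polynomial in $\kappa$. This supplies a large data substitute for \eqref{HRlemma}, and gives a convergence theorem for AAg under conditions on its computed coefficients, rates and initial residual.

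Three questions are not settled here. The first is whether the lower bound of Theorem \ref{thm:false} holds for the undiscretized NSE. The second is the extension to inflow and outflow conditions, which the benchmarks of \cite{HR} use. The third is to find conditions on the flow that guarantee the hypotheses on $\alpha_j$ and $\gamma_k$ in Theorem \ref{thm:aag}.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:dof}]
(a) Let $v_j$ be an orthonormal system in $V$ with at most $N$ members, and let $\varrho_v=\sum_j|v_j|^2$. We claim that
\begin{equation}\label{density}
\|\varrho_v\|_{L^2}\le C\omega_N,\qquad\omega_N=\log(2N)\ \ (d=2),\qquad\omega_N=N^{1/3}\ \ (d=3).
\end{equation}
Extend the fields by zero. Expand them in the $L^2$-orthonormal sine basis $\varphi_k$ of the cube, which is uniformly bounded and has eigenvalues $\lambda_k=\pi^2|k|^2$. Split $v_j=v_j^-+v_j^+$ into the modes $|k|\le K$ and $|k|>K$, where $K=N^{1/d}$. Bessel's inequality in $H_0^1$ gives, at each point,
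\[
\sum_j|v_j^-(x)|^2\le d\sum_{|k|\le K}\lambda_k^{-1}\varphi_k(x)^2\le C\omega_N .
\]
For $\|h\|_{L^2}=1$, the form $\int h\,v^+\cdot w^+$ on $H_0^1((0,1)^d)^d$ has squared Hilbert-Schmidt norm
\[
d\sum_{|k|,|l|>K}\frac{(h\varphi_k,\varphi_l)_{L^2}^2}{\lambda_k\lambda_l}\le d\sum_{|k|>K}\lambda_k^{-2}\|h\varphi_k\|_{L^2}^2\le CK^{d-4}.
\]
Hence $\int h\sum_j|v_j^+|^2\le C\sqrt N\,K^{d/2-2}\le C\omega_N$, which proves \eqref{density}.

The sum of the $N$ largest singular values of $B(\cdot,u)$ equals $M^{-1}\sum_jb(v_j,u,w_j)$ for two such systems. This is at most
\[
M^{-1}\int|\nabla u|\,\varrho_v^{1/2}\varrho_w^{1/2}\le C\kappa\,\omega_N ,
\]
which is at most $N/8$ for some $N$ of the stated size.

(b) By the min-max principle, the $(n+1)$st Stokes eigenvalue in $V$ is at least that of the vector Dirichlet Laplacian on the cube. So $\|v\|_{L^2}\le Cn^{-1/d}\|v\|$ for $v\perp E_n$. Therefore
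\[
|b(v,u,w)|\le\|v\|_{L^2}^{1/2}\|v\|_{L^6}^{1/2}\|u\|\,\|w\|_{L^6}\le C\kappa\,n^{-1/(2d)}\|v\|\|w\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sard}]
We use two classical bounds. B\'ezout's theorem says that $k$ polynomials of degree at most $D$ in $k$ variables have at most $D^k$ nondegenerate common zeros. Milnor's theorem \cite[Theorem 3]{Mil} says that a subset of $\R^k$ defined by weak polynomial inequalities, with degrees summing to $\Delta$, has at most $\frac12(2+\Delta)(1+\Delta)^{k-1}$ components.

Let $\mathbf e_i$ be the coordinate vectors, and put
\[
A_0=\{P(a):|a|\le1,\ s(P'(a))\le\epsilon\},\qquad A_i=A_{i-1}+[-\epsilon,\epsilon]\,\mathbf e_i .
\]
Then $A\subset A_p$.

Consider $A_0$ first. By Sard's theorem we may discard the critical values of $P$. Every remaining point is $P(a)$ for some $|a|\le1$ at which an entry $(P'(a)^{-1})_{ji}$ has modulus at least $1/(p\epsilon)$. Fix $i$, $j$ and a line parallel to $\mathbf e_i$. Let $\Gamma$ be the set of such $a$ with $y=P(a)$ on the line. It lies on a smooth curve along which $da_j=(P'(a)^{-1})_{ji}\,dy_i$. The points of $\Gamma$ with a given value of $a_j$ are nondegenerate zeros of $p-1$ equations, so there are at most $D^{p-1}$ of them. By the area formula, $P(\Gamma)$ has length at most
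\[
\int_\Gamma|dy_i|\le p\epsilon\int_\Gamma|da_j|\le2p\epsilon D^{p-1}.
\]
Integrating over the lines that meet $\mathcal B$, and summing over $i$ and $j$, gives $\vol_p(A_0\cap\mathcal B)\le2p^3D^{p-1}\epsilon\vol_{p-1}(\mathcal B')$.

Next fix a line parallel to $\mathbf e_i$, with other coordinates $y_l$. Its intersection with $A_{i-1}$ is the image under $P_i$ of the set of $(a,v)\in\R^{2p}$ with
\[
|a|^2\le1,\qquad1\le|v|^2\le1,\qquad|P'(a)v|^2\le\epsilon^2,\qquad(P_l(a)-y_l)^2\le\epsilon_l^2\quad(l\ne i),
\]
where $\epsilon_l=\epsilon$ for $l<i$ and $\epsilon_l=0$ for $l>i$. The degrees sum to at most $8pD$. So the intersection is a union of at most $(10pD)^{2p}$ intervals, and $A_i\setminus A_{i-1}$ meets the line in length at most $2\epsilon(10pD)^{2p}$. Integrate over lines and sum over $i$. The result follows, since $2p^3D^{p-1}+2p(10pD)^{2p}\le(10pD)^{3p}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pair}]
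Rescaling $u$ lets us drop the factor $1/M$ from $B$. We use three observations, which also hold on periodic cylinders with no-slip walls.
\begin{enumerate}
\item[(i)] Regular pairs persist under small changes, in norm, of the inner product and the trilinear form. This is the implicit function theorem.
\item[(ii)] If a closed subspace $H$ with $B(H,H)\subset H$ has a regular pair, then so does $V$. Indeed, the set $O$ of $u\in H$ with $L_u$ invertible on $V$ is open in $H$. It is dense because $L_{tu}=I+tK_u$ with $K_u$ compact. The map $G|_H$ takes disjoint neighborhoods of the two fields diffeomorphically onto a common open set. The two images of $O$ are open and dense there, so they meet.
\item[(iii)] If some $L_u$ is invertible with Leray-Schauder index $-1$, then there is a regular pair. Indeed, the regular values of a smooth Fredholm map of index zero on a separable Hilbert space are dense \cite{Sma}. A regular value near $G(u)$ has a preimage of index $-1$. Since the degree is one, it has another preimage.
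\end{enumerate}

\emph{A periodic channel.} On $(\R/2\pi\mathbb Z)\times(-Y,Y)$, consider the invariant subspace of fields with $u(-x,-y)=-u(x,y)$. It is the sum of the spaces $H_k$, $k\ge0$, of wavenumber $k$ in $x$. The fields in $H_1$ have stream functions $\re(\psi(y)e^{ix})$, with $\psi\in H_0^2(-Y,Y)$ and $\psi(-y)=\overline{\psi(y)}$.

The formula $\langle K_uv,w\rangle=-\int(u\otimes v+v\otimes u):\nabla w$ defines a compact operator that depends continuously on $u\in L^4$. For an odd shear flow $u$ it preserves every $H_k$, and it vanishes on $H_0$. Take the vortex sheet $u=(U\operatorname{sign}y,0)$ with $U=12\sqrt2$; the instability of this profile is classical \cite{Dra}. On $H_1$, the form $\langle L_uv,w\rangle$ is a positive multiple of
\begin{equation}\label{OS}
\re\int_0^Y\Big[(\psi''+iU\psi)\bar\chi''+2(1+iU)\psi'\bar\chi'+(1+iU)\psi\bar\chi\Big]dy ,
\end{equation}
where $\psi$ and $\chi$ belong to $v$ and $w$. By symmetry, $\psi(0)=a_1$, $\psi'(0)=ia_2$, $\chi(0)=c_1$ and $\chi'(0)=ic_2$, with $a_j,c_j$ real.

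On the subspace $a_1=a_2=0$ the form is coercive, since the terms containing $U$ contribute nothing when $\chi=\psi$. That block has index $+1$. By block elimination, the index of $L_u$ on $H_1$ is the sign of the determinant of the $2\times2$ Schur complement. To find it, let $\psi$ solve
\[
(\partial_y^2-1)(\partial_y^2-\mu^2)\psi=0\ \text{ on }(0,Y),\qquad\mu^2=1+iU,\qquad\mu=3+2\sqrt2\,i,
\]
with the given data at $0$ and $\psi=\psi'=0$ at $Y$. Integration by parts turns \eqref{OS} into
\[
c_1\re(\psi'''-iU\psi')(0)-c_2\im(\psi''+iU\psi)(0).
\]
Expand $\psi$ in $e^{-y}$, $e^{-\mu y}$, $e^{y-Y}$ and $e^{\mu(y-Y)}$. As $Y\to\infty$, its derivatives at $0$ tend to those of the solution of $\psi''+(1+\mu)\psi'+\mu\psi=0$ with the same data. The Schur complement therefore tends to
\[
c_1(4a_1-2\sqrt2\,a_2)+c_2(4a_2-10\sqrt2\,a_1),
\]
whose determinant is $-24$. Fix $Y$ so large that the index on $H_1$ is $-1$.

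Replace $u$ by a smooth, compactly supported, odd shear profile that is close in $L^4$. Scale it slightly so that $L_u$ is invertible. The index on $H_1$ is still $-1$, and by compactness the index on $H_k$ is $+1$ for large $k$. Let $k_*$ be the largest $k$ with index $-1$. On the invariant subspace $\bigoplus_{j\ge0}H_{jk_*}$ the index is $-1$. By (iii) and (ii), the periodic channel has a regular pair.

\emph{Bending.} Suppose a periodic cylinder $(\R/2\pi\mathbb Z)\times\omega$, with $\omega\subset\R^{d-1}$ bounded and smooth, has a regular pair. For a large integer $m$, form a ring with angle $x/m$, radius $m+y_1$ and, if $d=3$, height $y_2$, where $y\in\omega$. Consider the divergence-free fields on the ring that are invariant under rotation by $2\pi/m$. Multiplying their radial and vertical components by $1+y_1/m$ identifies them with the divergence-free fields on the cylinder. Under this identification, the inner product and the trilinear form of one sector differ from those of the cylinder by $O(1/m)$ in norm. By (i) and (ii), the ring has a regular pair for large $m$.

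Bending the channel gives a planar annulus $\omega$, which settles $d=2$. On $(\R/2\pi\mathbb Z)\times\omega$, the planar fields that do not depend on the periodic variable form an invariant subspace. By (ii) this cylinder has a regular pair, and bending it settles $d=3$.
\end{proof}

\end{document}
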